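\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}

\begin{document}
\title{Intersection of H\"{o}lder Divergence and Functional Density Power Divergence: A Short Proof by Nested Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Intersection of H\"{o}lder Divergence and FDPD: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In this study, we give a short proof of Kobayashi's theorem that the divergence family of Jones et al.\ (Biometrika, 2001) consists of exactly the affine invariant functional density power divergences (FDPDs), and is the common part of the FDPD and the H\"{o}lder divergence.
First, we observe that the FDPD between the indicators of two nested sets is a single increment of its generating function, whatever the power parameter $\gamma\geq0$.
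Invariance then makes the logarithm of a derivative additive, which yields the power and logarithmic generators together.
At $\gamma=0$, the invariance in question must be read as rescaling of mass, as in the original computation.
Subsequently, we use the same indicators to determine the intersection of the two families.
Neither the Kanamori--Fujisawa characterization of H\"{o}lder scores nor its smoothness assumptions are needed.

\keywords{H\"{o}lder divergence \and Functional density power divergence \and JHHB divergence family \and Affine invariance.}
\end{abstract}

\section{Introduction}
Estimators that resist outliers are often obtained by minimizing the density power divergence (DPD) \cite{BHHJ} or the $\gamma$-divergence \cite{FE,JHHB}.
Jones et al.\ \cite{JHHB} connected these two by a parametric family, called the JHHB divergence family.
Two larger classes, each indexed by a function, also contain both.
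The first is the H\"{o}lder divergence of Kanamori and Fujisawa \cite{KF}, who showed that a sufficiently regular affine invariant composite scoring rule is equivalent, on probability densities, to a H\"{o}lder score.
The second is the functional density power divergence (FDPD) of Ray et al.\ \cite{Ray}, in which a function $\varphi$ acts on the three integrals of the DPD.

Kobayashi \cite{Kob} identified the JHHB family as the set of affine invariant FDPDs and as the intersection of the two classes.
For $\gamma>0$, that proof starts from a functional equation in four variables, symmetrizes it, separates a logarithmic case from a power case, and solves a Cauchy equation in each.
For $\gamma=0$, a second argument compares coefficients and solves a third Cauchy equation and a differential equation.
The intersection is then obtained from the characterization in \cite{KF}, under the assumptions of that result.
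We know of no other proof.

In this study, we evaluate the divergences only on indicators of nested sets.
There the FDPD is an increment of $\psi(u)=\varphi(e^u)$, and $\gamma$ disappears.
Letting the two sets merge shows that the logarithm of the slope of $\psi$ is additive up to a constant.
It is monotone by convexity, and hence affine.
This one argument covers $\gamma>0$ and $\gamma=0$, produces the power and the logarithm in one formula, and gives the sign of the exponent.
Subsequently, we obtain the intersection for $\gamma>0$ by comparing two nested pairs with equal scores, and for $\gamma=0$ by one further substitution.

The ingredients have classical antecedents.
That scale invariance singles out powers and the logarithm is familiar from homogeneous means \cite[Theorem 84]{HLP}, and the linearity of monotone additive functions is standard \cite{AD}.
Comparing the slopes of level curves along a ray, as we do for the intersection, is the idea of Bergson's theorem on additive homothetic utilities \cite{Burk}.
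Indicators with disjoint supports serve as test functions in \cite{Ray}, and step functions are used for a different theorem in \cite{Kob}.
Our contribution is the reduction by nested indicators and the resulting proof.
The appendix contains all the proofs, which quote only basic properties of convex functions of one variable.

\section{Notation and definitions}\label{sec:notation}
We follow the notation of \cite{Kob}.
The Lebesgue integral of $f$ over $\mathbb{R}^d$ is written $\langle f\rangle$.
For $\gamma\geq0$, let $\mathcal{F}_\gamma$ be the set of measurable $f\geq0$ with $0<\langle f^{1+\gamma}\rangle<\infty$.
When $\gamma=0$, we consider only pairs $(g,f)$ for which the logarithmic integrals below, taken over $\{g>0\}$, are finite.

\begin{definition}[Equivalence of scores \cite{KF}]
Scores $\tilde S$ and $S$ are equivalent if $\tilde S(g,f)=\tau(S(g,f))$ for all $g,f$, where $\tau$ is strictly increasing on the range of $S$.
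\end{definition}
Infinite values are allowed, so that the logarithm in the $\gamma$-divergence is covered.
No continuity of $\tau$ is assumed.

\begin{definition}[Affine invariance \cite{KF,Kob}]\label{def:affine}
For an invertible $\bm{\Sigma}\in\mathbb{R}^{d\times d}$ and $\bm{\mu}\in\mathbb{R}^d$, put $g_{\bm{\Sigma},\bm{\mu}}(\bm{x})=|\det\bm{\Sigma}|\,g(\bm{\Sigma}\bm{x}+\bm{\mu})$.
We call $D$ affine invariant, with real scale function $h$, if
$h(\bm{\Sigma},\bm{\mu})D(g_{\bm{\Sigma},\bm{\mu}},f_{\bm{\Sigma},\bm{\mu}})=D(g,f)$
for all $\bm{\Sigma},\bm{\mu},g,f$.
\end{definition}

\section{Related divergences}
\subsection{H\"{o}lder divergence}
\begin{definition}[H\"{o}lder score \cite{KF}]
For $\gamma>0$, call $\eta:[0,\infty)\to\mathbb{R}$ admissible if $\eta(z)\geq-z^{1+\gamma}$ for all $z$, with equality at $z=1$.
The H\"{o}lder score is
\begin{align*}
S_{\eta,\gamma}(g,f)=
\begin{cases}
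\eta\left(\dfrac{\langle gf^\gamma\rangle}{\langle f^{1+\gamma}\rangle}\right)\langle f^{1+\gamma}\rangle, &(\gamma>0,\ \eta\text{ admissible}),\\[2mm]
-\langle g\log f\rangle+\langle f\rangle, &(\gamma=0).
\end{cases}
\end{align*}
The H\"{o}lder divergence is $S_{\eta,\gamma}(g,f)-S_{\eta,\gamma}(g,g)$.
\end{definition}

\subsection{Functional density power divergence}
\begin{definition}[FDPD and its score \cite{Ray,Kob}]
Let $\varphi:[0,\infty)\to[-\infty,\infty]$ be such that $\psi(u)=\varphi(e^u)$ is continuous, strictly increasing, and convex on $[-\infty,\infty)$.
The FDPD is
\begin{align}
D_{\varphi,\gamma}(g,f)=
\begin{cases}
\frac{1}{\gamma}\varphi(\langle g^{1+\gamma}\rangle)-\frac{1+\gamma}{\gamma}\varphi(\langle gf^\gamma\rangle)+\varphi(\langle f^{1+\gamma}\rangle), &(\gamma>0),\\[1mm]
\varphi'(\langle g\rangle)\langle g\log\frac{g}{f}\rangle-\varphi(\langle g\rangle)+\varphi(\langle f\rangle), &(\gamma=0),
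\end{cases}\label{eq:FDPD}
\end{align}
where the second line presupposes that $\varphi'$ exists on $(0,\infty)$.
Its score, abbreviated FDPS, is
\begin{align*}
S_{\varphi,\gamma}(g,f)=
\begin{cases}
\gamma\varphi(\langle f^{1+\gamma}\rangle)-(1+\gamma)\varphi(\langle gf^\gamma\rangle), &(\gamma>0),\\
-\varphi'(\langle g\rangle)\langle g\log f\rangle+\varphi(\langle f\rangle), &(\gamma=0).
\end{cases}
\end{align*}
\end{definition}
Strict monotonicity makes $\psi$ finite on $\mathbb{R}$.
Like every finite convex function, it has a finite nondecreasing right derivative $\psi'_+$ and is an indefinite integral of it \cite[Section 24]{Rock}.
Moreover, $\psi'_+(u)\geq\psi(u)-\psi(u-1)>0$.

The JHHB divergence family consists of the FDPDs with
\begin{align}
\varphi=a\varphi_\zeta+b,\qquad
\varphi_\zeta(z)=\int_0^{\log z}e^{\zeta u}\,du=
\begin{cases}
(z^\zeta-1)/\zeta, &(\zeta>0),\\
\log z, &(\zeta=0),
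\end{cases}\label{eq:JHHB}
\end{align}
where $a>0$, $b\in\mathbb{R}$, and $\zeta\geq0$.
The constants $a$ and $b$ merely multiply the divergence by $a$, and are normalized to $1$ and $0$ in \cite{Kob}.

\section{Intersection of H\"{o}lder divergence and FDPD}
In this section, we state the three results that make up the intersection theorem, and the identity on which the proof rests.
Given $(\bm{\Sigma},\bm{\mu})$, define
\begin{align*}
Tg&=g_{\bm{\Sigma},\bm{\mu}}, & A&=|\det\bm{\Sigma}|^\gamma, &&(\gamma>0),\\
Tg&=|\det\bm{\Sigma}|\,g, & A&=|\det\bm{\Sigma}|, &&(\gamma=0).
\end{align*}
In both cases, replacing $(g,f)$ by $(Tg,Tf)$ multiplies each integral in \eqref{eq:FDPD} by $A$, and $A$ ranges over $(0,\infty)$.

\begin{theorem}[{\cite[Theorem 1]{Kob}}]\label{thm:invariance}
Let $\gamma\geq0$.
There is a real function $h$ such that
\begin{align}
h(\bm{\Sigma},\bm{\mu})D_{\varphi,\gamma}(Tg,Tf)=D_{\varphi,\gamma}(g,f)\quad\text{for all }\bm{\Sigma},\bm{\mu},g,f \label{eq:invariance}
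\end{align}
if and only if $\varphi$ has the form \eqref{eq:JHHB}.
In that case $h=A^{-\zeta}$, which is $|\det\bm{\Sigma}|^{-\gamma\zeta}$ for $\gamma>0$ and $|\det\bm{\Sigma}|^{-\zeta}$ for $\gamma=0$.
\end{theorem}

\begin{remark}
For $\gamma>0$, \eqref{eq:invariance} is exactly Definition \ref{def:affine}.
For $\gamma=0$, it is the equation solved in \cite[Appendix B.2]{Kob}, where it is also called affine invariance.
With Definition \ref{def:affine} taken literally, the statement for $\gamma=0$ would be false.
Indeed, $g\mapsto g_{\bm{\Sigma},\bm{\mu}}$ leaves $\langle g\rangle$, $\langle f\rangle$, and $\langle g\log(g/f)\rangle$ unchanged.
Thus every $D_{\varphi,0}$, for instance that of $\varphi(z)=z+\log z$, satisfies Definition \ref{def:affine} with $h=1$.
\end{remark}

For $u\in\mathbb{R}$, let $\chi_u$ be the indicator of the box $[0,e^u]\times[0,1]^{d-1}$.
If $u\leq t$ and $(g,f)=(\chi_u,\chi_t)$, then $f=1$ wherever $g\neq0$.
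Hence $\langle g^{1+\gamma}\rangle=\langle gf^\gamma\rangle=e^u$ and $\langle f^{1+\gamma}\rangle=e^t$, and the logarithmic integrals vanish.
Both lines of \eqref{eq:FDPD} therefore reduce to
\begin{align}
D_{\varphi,\gamma}(\chi_u,\chi_t)=\psi(t)-\psi(u),\qquad(u\leq t,\ \gamma\geq0).\label{eq:key}
\end{align}
Theorem \ref{thm:invariance} follows by letting $t\downarrow u$.
The same pairs determine the intersection, which is understood up to equivalence of scores, as in \cite{KF,Kob}.

\begin{theorem}[{\cite[Corollary 1]{Kob}, without the assumptions from \cite{KF}}]\label{thm:intersection}
For $\gamma>0$, the FDPS $S_{\varphi,\gamma}$ is equivalent to a H\"{o}lder score $S_{\eta,\gamma}$ if and only if $\varphi$ has the form \eqref{eq:JHHB}.
For $\gamma=0$, this equivalence holds if and only if $\varphi$ has the form \eqref{eq:JHHB} with $\zeta=1$.
\end{theorem}

The next theorem makes the ``if'' part explicit.

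\begin{theorem}[{\cite[Theorem 2]{Kob}}]\label{thm:eta}
Let $\gamma>0$, and let $\varphi$ have the form \eqref{eq:JHHB}.
For $\zeta>0$, put $\sigma(r)=\mathrm{sign}(r)|r|^{1/\zeta}$.
Then
\begin{align*}
\eta(z)=
\begin{cases}
\sigma\left(\gamma-(1+\gamma)z^\zeta\right), &(\zeta>0),\\
-z^{1+\gamma}, &(\zeta=0)
\end{cases}
\end{align*}
is admissible, and $S_{\varphi,\gamma}$ is equivalent to $S_{\eta,\gamma}$.
\end{theorem}

\begin{remark}
For $\gamma>0$, the ``only if'' parts of Theorems \ref{thm:invariance} and \ref{thm:intersection} need their hypotheses only on probability densities.
Replace $(\chi_u,\chi_t)$ by the uniform densities $(q,p)$ on two boxes of volume $e^{-t/\gamma}$ that overlap in a fraction $e^{u-t}$ of this volume.
Then $\langle q^{1+\gamma}\rangle=\langle p^{1+\gamma}\rangle=e^t$ and $\langle qp^\gamma\rangle=e^u$.
Both scores keep their values, and the right-hand side of \eqref{eq:key} is multiplied by $(1+\gamma)/\gamma$, so the proofs apply unchanged.
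\end{remark}

\section{Conclusion and future directions}
In this study, we derived the JHHB family from one property of the generator: a translation multiplies $\psi'_+$ by a constant.
On nested indicators, this property can be read off from the invariance of the divergence and, for $\gamma>0$, from equivalence to a H\"{o}lder score.
The intersection theorem is therefore independent of the general theory of affine invariant scores.
We have not treated the $\xi$-H\"{o}lder divergence, the common generalization introduced in \cite{Kob}.
Determining its affine invariant members is a natural next question.

\begin{thebibliography}{10}
\bibitem{AD}
Acz\'{e}l, J., Dhombres, J.: Functional Equations in Several Variables. Cambridge University Press (1989)

\bibitem{BHHJ}
Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C.: Robust and efficient estimation by minimising a density power divergence. Biometrika \textbf{85}(3), 549--559 (1998)

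\bibitem{Burk}
Burk (Bergson), A.: Real income, expenditure proportionality, and Frisch's ``New methods of measuring marginal utility''. Review of Economic Studies \textbf{4}(1), 33--52 (1936)

\bibitem{FE}
Fujisawa, H., Eguchi, S.: Robust parameter estimation with a small bias against heavy contamination. Journal of Multivariate Analysis \textbf{99}(9), 2053--2081 (2008)

\bibitem{HLP}
Hardy, G.H., Littlewood, J.E., P\'{o}lya, G.: Inequalities. Cambridge University Press (1934)

\bibitem{JHHB}
Jones, M.C., Hjort, N.L., Harris, I.R., Basu, A.: A comparison of related density-based minimum divergence estimators. Biometrika \textbf{88}(3), 865--873 (2001)

\bibitem{KF}
Kanamori, T., Fujisawa, H.: Affine invariant divergences associated with proper composite scoring rules and their applications. Bernoulli \textbf{20}(4), 2278--2304 (2014)

\bibitem{Kob}
Kobayashi, M.: Relationship between H\"{o}lder divergence and functional density power divergence: Intersection and generalization. arXiv:2504.17008 (2025)

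\bibitem{Ray}
Ray, S., Pal, S., Kar, S.K., Basu, A.: Characterizing the functional density power divergence class. IEEE Transactions on Information Theory \textbf{69}(2), 1141--1146 (2023)

\bibitem{Rock}
Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
\end{thebibliography}

\clearpage
\appendix
\section{Proof of Theorem \ref{thm:invariance}}
\begin{lemma}\label{lem:ratio}
If, for each $s\in\mathbb{R}$, the ratio $\psi'_+(u+s)/\psi'_+(u)$ does not depend on $u$, then $\varphi$ has the form \eqref{eq:JHHB}.
\end{lemma}
\begin{proof}
The function $L(u)=\log(\psi'_+(u)/\psi'_+(0))$ satisfies $L(u+s)=L(u)+L(s)$.
Thus $L(u)=\zeta u$ for rational $u$, where $\zeta=L(1)$.
Since $L$ is nondecreasing, this holds for all real $u$, and $\zeta\geq0$.
Integrating $\psi'_+(u)=\psi'_+(0)e^{\zeta u}$ from $0$ to $\log z$ gives $\varphi(z)=\psi'_+(0)\varphi_\zeta(z)+\psi(0)$ for $z>0$, and for $z=0$ by continuity.
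\qed
\end{proof}

Assume \eqref{eq:invariance}.
Given $s\in\mathbb{R}$, fix $(\bm{\Sigma},\bm{\mu})$ with $A=e^s$.
Since $T$ multiplies the integrals by $e^s$, \eqref{eq:invariance} on the pairs in \eqref{eq:key} reads
\begin{align*}
h(\bm{\Sigma},\bm{\mu})\left[\psi(t+s)-\psi(u+s)\right]=\psi(t)-\psi(u),\qquad(u<t).
\end{align*}
Dividing by $t-u$ and letting $t\downarrow u$ gives $h(\bm{\Sigma},\bm{\mu})\psi'_+(u+s)=\psi'_+(u)$ for all $u$.
Lemma \ref{lem:ratio} now yields \eqref{eq:JHHB}.

Conversely, \eqref{eq:JHHB} implies $\varphi(Az)=A^\zeta\varphi(z)+c$ with $c$ independent of $z$, and hence $A\varphi'(Az)=A^\zeta\varphi'(z)$.
The coefficients of $\varphi$ in either line of \eqref{eq:FDPD} sum to zero, so $c$ cancels and $D_{\varphi,\gamma}(Tg,Tf)=A^\zeta D_{\varphi,\gamma}(g,f)$.
Thus $h=A^{-\zeta}$ satisfies \eqref{eq:invariance}.
It is the only choice, because \eqref{eq:key} is finite and positive for $u<t$.
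\qed

\section{Proof of Theorem \ref{thm:intersection}}
\subsection{$\gamma>0$}
The ``if'' part is Theorem \ref{thm:eta}, which is proved independently below.
Suppose that the scores are equivalent.
For $u\leq t$,
\begin{align*}
S_{\eta,\gamma}(\chi_u,\chi_t)=e^t\eta(e^{u-t}),\qquad
S_{\varphi,\gamma}(\chi_u,\chi_t)=\gamma\psi(t)-(1+\gamma)\psi(u).
\end{align*}
Adding $s$ to $u$ and $t$ multiplies the H\"{o}lder score by $e^s$.
Hence two pairs with equal H\"{o}lder scores still have equal H\"{o}lder scores after this shift.
By equivalence, the same is true of the FDPS.

Fix $u<t$ and $s$.
As $\psi$ is continuous and strictly increasing, each $\bar t>t$ close to $t$ determines $\bar u\in(u,t)$ with
\begin{align}
(1+\gamma)\left[\psi(\bar u)-\psi(u)\right]=\gamma\left[\psi(\bar t)-\psi(t)\right],\label{eq:tie}
\end{align}
and $\bar u\downarrow u$ as $\bar t\downarrow t$.
Eq.~\eqref{eq:tie} says that $(\chi_u,\chi_t)$ and $(\chi_{\bar u},\chi_{\bar t})$ have the same FDPS.
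It therefore remains true when $s$ is added to all four arguments.
Dividing the shifted equation by \eqref{eq:tie}, we obtain
\begin{align*}
\frac{\psi(\bar u+s)-\psi(u+s)}{\psi(\bar u)-\psi(u)}
=\frac{\psi(\bar t+s)-\psi(t+s)}{\psi(\bar t)-\psi(t)}.
\end{align*}
As $\bar t\downarrow t$, this becomes $\psi'_+(u+s)/\psi'_+(u)=\psi'_+(t+s)/\psi'_+(t)$.
Since $u<t$ were arbitrary, Lemma \ref{lem:ratio} yields \eqref{eq:JHHB}.
\qed

\subsection{$\gamma=0$}
Suppose that $S_{\varphi,0}=\tau(S_{\eta,0})$.
Taking $g=f=\chi_{\log y}$ shows that $\tau(y)=\varphi(y)$ for $y>0$.
For $x,y>0$, take $f=e^{-1}\chi_{1+\log y}$ and $g=(x/y)f$.
Then $\langle f\rangle=y$ and $\langle g\rangle=-\langle g\log f\rangle=x$, so
\begin{align*}
x\varphi'(x)+\varphi(y)=\tau(x+y)=\varphi(x+y).
\end{align*}
Differentiation in $y$ shows that $\varphi'$ is constant, which is \eqref{eq:JHHB} with $\zeta=1$.
Conversely, $\varphi=a\varphi_1+b$ gives $S_{\varphi,0}=aS_{\eta,0}+b-a$.
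\qed

\section{Proof of Theorem \ref{thm:eta}}
Replacing $\varphi$ by $a\varphi+b$ turns the FDPS $S$ into $aS-b$, so we may take $\varphi=\varphi_\zeta$.
If $\zeta=0$, then $\eta$ is admissible by definition, and $S_{\varphi,\gamma}=-\log(-S_{\eta,\gamma})$.

If $\zeta>0$, then $\sigma$ is an increasing bijection of $\mathbb{R}$.
With $Y=\langle gf^\gamma\rangle$ and $Z=\langle f^{1+\gamma}\rangle$, the equivalence follows from
\begin{align*}
\sigma\left(\zeta S_{\varphi,\gamma}(g,f)-1\right)
=\sigma\left(\gamma Z^\zeta-(1+\gamma)Y^\zeta\right)
=Z\eta(Y/Z)=S_{\eta,\gamma}(g,f).
\end{align*}
For admissibility we use, as in \cite{Kob}, the tangent line inequality $\gamma-(1+\gamma)w\geq-w^{1+\gamma}$ for $w\geq0$, which is an equality at $w=1$.
Putting $w=z^\zeta$ and applying $\sigma$ gives $\eta(z)\geq-z^{1+\gamma}$, with equality at $z=1$.
\qed

\end{document}
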